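# UNIFORMLY CONSISTENT ESTIMATES WITHOUT UNIFORM DOMINATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Yatracos characterized the $L_1$-separable families $\mathscr M$ of probability measures that are uniformly dominated and admit a uniformly consistent estimate in $L_1$. We remove uniform domination. An $L_1$-separable family admits such an estimate if and only if subfamilies at positive distance can be told apart by tests and the metric space $\mathscr M$ has a sparsification property weaker than total boundedness. An equivalent condition is the uniform continuity of $P\mapsto P$ for a uniform structure defined by random countable partitions, and the estimate can always be obtained by minimum distance. A countable family, estimable at rate $1/n$, shows that the random partitions cannot be replaced by Vapnik–Chervonenkis classes of sets, even on blocks of observations. For dominated families we also extend the LeCam–Schwartz criterion to parameters in separable spaces with the sparsification property, such as $\mathbb R^k$.

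## 1. Introduction, notation and definitions

We observe independent $X_1,\dots,X_n$ whose common law $P$ belongs to a family $\mathscr M$ of probability measures on $(\mathscr X,\mathscr A)$. Write $Pf=\int f\,dP$ and $\|P-Q\|=2\sup_A|P(A)-Q(A)|$, and recall that $\|P^n-Q^n\|\le n\|P-Q\|$. The parameter is a map $\phi$ from $\mathscr M$ to a separable metric space $(\Theta,d)$. When $\mathscr M$ is $L_1$-separable, $\phi^*$ denotes the identity map from $\mathscr M$ to $(\mathscr M,\|\cdot\|)$. The uniform structure $U$ on $\mathscr M$ has the basic vicinities
$$\Big\{(P,Q):\ \max_{i\le K}|P^n(A_i)-Q^n(A_i)|<\varepsilon\Big\},\qquad A_1,\dots,A_K\in\mathscr A^n .$$

LeCam and Schwartz [1960] proved that a parameter in $[0,1]^\infty$ has a uniformly consistent estimate exactly when it is uniformly continuous for $U$. Yatracos [1985, Theorem 2] treated $\phi^*$ for a separable family dominated by $\mu$. He showed that three conditions are equivalent: $\phi^*$ is uniformly continuous for $U$; $\mathscr M$ is totally bounded; and a uniformly consistent estimate exists while $\sup_P P(A)\to0$ as $\mu(A)\to0$. The last requirement is uniform domination. As he observed, estimation does not need it. It fails even for the normal laws with unknown mean.

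Later sufficient conditions include finite Vapnik–Chervonenkis (VC) dimension of the sets on which one density exceeds another (Devroye and Lugosi [2001]) and sample compression (Ashtiani et al. [2020]). Lechner and Ben-David [2023] proved that failure of estimability is not equivalent to a countable conjunction of properties, each witnessed by a finite subfamily. Afzali et al. [2026] proved that estimability is equivalent to estimability under approximate differential privacy.

Theorem 2 below gives two necessary and sufficient conditions for estimating $\phi^*$, assuming only that $\mathscr M$ is separable. One keeps $U$ and weakens both uniform continuity and total boundedness. The other keeps uniform continuity and enlarges $U$. The first rests on Theorem 1, which concerns general parameters of dominated families. Theorem 3 shows that the most obvious enlargement of $U$, from finite classes of sets to VC classes, is insufficient.

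DEFINITION. The parameter $\phi$ is *estimable* if there are Borel measurable $T_n:\mathscr X^n\to\Theta$ such that $\sup_P P^n[d(T_n,\phi(P))>\varepsilon]\to0$ for every $\varepsilon>0$.

Since surplus observations can be discarded, it is enough to find, for each $\varepsilon$, one $n$ and one $T_n$ for which this supremum is at most $\varepsilon$.

DEFINITION. Sets $\mathscr E,\mathscr F\subset\mathscr M$ are *remote* if some vicinity of $U$ is disjoint from $\mathscr E\times\mathscr F$. The parameter $\phi$ is *proximally continuous* if $\mathscr E$ and $\mathscr F$ are remote whenever $d(\phi(\mathscr E),\phi(\mathscr F))>0$. The distance to the empty set is $\infty$.

REMARK. Call $A\in\mathscr A^n$ an *$(n,\gamma)$-test* for $(\mathscr E,\mathscr F)$ if $P^n(A)\ge1-\gamma$ on $\mathscr E$ and $P^n(A)\le\gamma$ on $\mathscr F$. Two sets are remote if and only if they have an $(n,1/4)$-test for some $n$. Indeed, a test defines a vicinity with $K=1$. Conversely, frequencies over independent blocks estimate the vector $(P^n(A_i))_{i\le K}$ uniformly in $P$. A majority vote turns an $(n,1/4)$-test into a $(kn,\gamma)$-test, where $k$ depends only on $\gamma$. Remoteness is thus the classical notion of distinguishability; see Hoeffding and Wolfowitz [1958], and Larsson, Ruf and Ramdas [2026] for a general criterion for the existence of tests.

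The next notion is a small-scale version of the metric sparsification property of Chen, Tessera, Wang and Yu [2008].

DEFINITION. A metric space is *sparsifiable* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. For each finitely supported probability $\pi$ on the space there are sets $C_1,\dots,C_k$ with
$$\operatorname{diam}C_i\le\varepsilon,\qquad d(C_i,C_j)\ge\delta\quad(i\ne j),\qquad \pi(C_1\cup\dots\cup C_k)\ge1-\varepsilon .$$

REMARK. Totally bounded spaces are sparsifiable. Take an $\varepsilon/4$-net $z_1,\dots,z_N$ and a radius $r$ uniform on $[\varepsilon/4,\varepsilon/2]$. Assign each point to the first $z_i$ within distance $r$, and delete the points $\theta$ with $|d(\theta,z_i)-r|\le\delta$ for some $i$. The remaining cells are $\delta$-separated. A given point is deleted with probability at most $8N\delta/\varepsilon$, so for small $\delta$ some $r$ serves a given $\pi$. A randomly shifted grid does the same for $\mathbb R^k$. Uniformly discrete spaces are trivially sparsifiable.

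DEFINITION. A *random partition* of $\mathscr X^n$ is a jointly measurable map $\tau:\mathscr X^n\times\Omega\to\mathbb N$, where $(\Omega,\lambda)$ is a probability space. Its cells are $A_i^r=\{x:\tau(x,r)=i\}$. Put
$$D_\tau(P,Q)=\int\sup_i|P^n(A_i^r)-Q^n(A_i^r)|\,\lambda(dr).$$
We denote by $V$ the uniform structure generated by all these pseudometrics, for all $n$.

An average of finitely many $D_\tau$ is again of this form, so the sets $\{D_\tau<\varepsilon\}$ form a base of $V$. Finite nonrandom partitions generate $U$.

## 2. The LeCam–Schwartz criterion for a noncompact range

Proximal continuity supplies a test for each separated pair, with a sample size that may depend on the pair. We first remove this dependence.

LEMMA 1. *Let $\phi$ be proximally continuous and let $\delta,\gamma>0$. There is an $n$ such that every pair of finite sets $\mathscr E,\mathscr F\subset\mathscr M$ with $d(\phi(\mathscr E),\phi(\mathscr F))\ge\delta$ has an $(n,\gamma)$-test.*

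PROOF. Call such pairs admissible. For a finite set $Z\subset\Theta$ put $N(Z)=\{P:d(\phi(P),Z)<\delta/4\}$. We claim that, for some $Z$ and $m$, every admissible pair disjoint from $N(Z)$ has an $(m,1/4)$-test.

If not, choose admissible pairs $(\mathscr E_m,\mathscr F_m)$ successively so that the $m$th has no $(m,1/4)$-test and is disjoint from $N(Z_m)$, where $Z_m=\bigcup_{l<m}\phi(\mathscr E_l\cup\mathscr F_l)$. The images of $\bigcup\mathscr E_m$ and $\bigcup\mathscr F_m$ are at distance at least $\delta/4$. These unions therefore have an $(m,1/4)$-test for some $m$, a contradiction.

Fix $Z$ as in the claim and put $\gamma'=\gamma/(|Z|+1)$. By the claim, proximal continuity and majority votes, there is an $n$ with two properties. Every admissible pair disjoint from $N(Z)$ has an $(n,\gamma')$-test. For each $z\in Z$ there is an $(n,\gamma')$-test $A_z$ for the pair
$$\{P:d(\phi(P),z)<\delta/4\},\qquad\{P:d(\phi(P),z)\ge\delta/2\}.$$

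Now let $(\mathscr E,\mathscr F)$ be admissible, and let $A_0$ be an $(n,\gamma')$-test for $(\mathscr E\setminus N(Z),\mathscr F\setminus N(Z))$. Let $Z'$ and $Z''$ consist of the points of $Z$ at distance less than $\delta/2$ from $\phi(\mathscr E)$ and from $\phi(\mathscr F)$, respectively. These two sets are disjoint. Put
$$A=\bigcup_{z\in Z'}A_z\ \cup\ \Big(A_0\setminus\bigcup_{z\in Z''}A_z\Big).$$

If $P\in\mathscr E\cap N(Z)$, then $P^n(A_z)\ge1-\gamma'$ for some $z\in Z'$. If $P\in\mathscr E\setminus N(Z)$, then $P^n(A_0)\ge1-\gamma'$, while $P^n(A_z)\le\gamma'$ for all $z\in Z''$. In both cases $P^n(A)\ge1-\gamma$.

If $Q\in\mathscr F$, then $Q^n(A_z)\le\gamma'$ for all $z\in Z'$. Moreover, either $Q^n(A_0)\le\gamma'$ or $Q^n(A_z)\ge1-\gamma'$ for some $z\in Z''$. Hence $Q^n(A)\le\gamma$. Q.E.D.

The next lemma passes from two hypotheses to any number, at no cost in observations. It is a statistical form of the theorem of Dor [1975] that $\ell_1$-sequences in $L_1$ are concentrated on disjoint sets.

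LEMMA 2. *Let $\mathscr E_1,\dots,\mathscr E_k\subset\mathscr M$. Suppose that $(\bigcup_{i\in I}\mathscr E_i,\bigcup_{i\notin I}\mathscr E_i)$ has an $(n,\gamma)$-test for every $I\subset\{1,\dots,k\}$. Then there are disjoint $A_1,\dots,A_k\in\mathscr A^n$ with $P^n(A_i)\ge1-8\gamma$ for $P\in\mathscr E_i$.*

PROOF. For each $\sigma\in\{-1,1\}^k$ the hypothesis gives a measurable $g_\sigma:\mathscr X^n\to\{-1,1\}$ such that $\sigma_iP^ng_\sigma\ge1-2\gamma$ for all $i$ and all $P\in\mathscr E_i$. Put $h_i=2^{-k}\sum_\sigma\sigma_ig_\sigma$. Bessel's inequality on $\{-1,1\}^k$ gives $\sum_ih_i^2\le1$ at every point, so the sets $A_i=\{h_i>3/4\}$ are disjoint. For $P\in\mathscr E_i$ the nonnegative function $1-h_i$ has $P^n$-mean at most $2\gamma$. Markov's inequality completes the proof. Q.E.D.

The third lemma is the usual weak compactness argument of decision theory. An additional rounding step prevents mass from escaping in a noncompact range.

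LEMMA 3. *Let $\mathscr M$ be dominated, and fix $n$ and $\varepsilon,\eta>0$. Suppose that for every finitely supported prior $\pi$ on $\mathscr M$ there is a finitely valued estimate $T$ with*
$$\int P^n[d(T,\phi(P))>\varepsilon]\,\pi(dP)\le\eta .$$
*Then some estimate $S$ satisfies $\sup_PP^n[d(S,\phi(P))>7\varepsilon]\le2\eta$.*

PROOF. Let $\mu$ be a dominating probability and let $t_1,t_2,\dots$ be dense in $\Theta$. For each $P$ choose $j(P)$ with $d(t_{j(P)},\phi(P))<\varepsilon$, and define the finite set
$$J(P)=\{j\le j(P):d(t_j,\phi(P))<3\varepsilon\}.$$
Let $\mathscr K$ consist of the sequences $u=(u_j)$ in $L_\infty(\mu^n)$ with $u_j\ge0$ and all partial sums at most $1$. This set is convex, and compact in the product of the weak* topologies. The functions $s_P(u)=\sum_{j\in J(P)}P^nu_j$ are affine and continuous on it.

Given $\pi$ and its estimate $T$, let $u_j$ indicate that $j$ is the first index with $d(t_j,T)<2\varepsilon$. When $d(T,\phi(P))\le\varepsilon$, this first index belongs to $J(P)$. Hence $\int s_P(u)\,\pi(dP)\ge1-\eta$.

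By the minimax theorem for continuous biaffine functions on compact convex sets (Sion [1958]), any finitely many of the closed sets $\{u:s_P(u)\ge1-\eta\}$ have a common point. By compactness, one $u$ lies in all of them. Choose versions of the $u_j$ that satisfy the constraints everywhere.

Let $S(x)=t_j$, where $j$ is the first index for which
$$\sum_{l:\,d(t_l,t_j)<4\varepsilon}u_l(x)>\tfrac12,$$
and let $S(x)=t_1$ if there is no such index. With $P^n$-probability at least $1-2\eta$ we have $\sum_{l\in J(P)}u_l>1/2$. On this event $j(P)$ qualifies. Also, the sum belonging to any qualifying $j$ must contain an index from $J(P)$, so $d(S,\phi(P))<7\varepsilon$. Q.E.D.

THEOREM 1. *Let $\mathscr M$ be dominated and let $\Theta$ be separable and sparsifiable. For $\phi:\mathscr M\to\Theta$ the following are equivalent.*

(1) *$\phi$ is proximally continuous.*

(2) *$\phi$ is estimable.*

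*The implication (2) ⇒ (1) needs neither domination nor sparsifiability.*

PROOF. (2) ⇒ (1). If $d(\phi(\mathscr E),\phi(\mathscr F))\ge\delta>0$, then $\{d(T_n,\phi(\mathscr E))<\delta/2\}$ is an $(n,1/4)$-test for large $n$.

(1) ⇒ (2). Fix $\varepsilon\in(0,1)$. Take $\delta$ from the definition of sparsifiability, and then $n$ from Lemma 1 with $\gamma=\varepsilon/8$. Given a finitely supported prior $\pi$, choose nonempty sets $C_1,\dots,C_k$ for its image under $\phi$. Let $\mathscr E_i$ be the part of the support of $\pi$ that is mapped into $C_i$.

Lemmas 1 and 2 give disjoint sets $A_i$ with $P^n(A_i)\ge1-\varepsilon$ on $\mathscr E_i$. Let $T$ equal a fixed point of $C_i$ on $A_i$, and any fixed value elsewhere. Then the hypothesis of Lemma 3 holds with $\eta=2\varepsilon$. Since $n$ does not depend on $\pi$ and $\varepsilon$ is arbitrary, $\phi$ is estimable. Q.E.D.

REMARK. If $\Theta$ is totally bounded, proximal continuity is the same as uniform continuity for $U$. To see this, cover $\Theta$ by finitely many small sets and intersect the vicinities belonging to the distant pairs. For dominated families, Theorem 1 therefore contains the criterion of LeCam and Schwartz. It also covers unbounded parameters in $\mathbb R^k$. These are never uniformly continuous for $U$, because $U$ is precompact.

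## 3. The main result

In this section $\mathscr M$ is $L_1$-separable and $R_1,R_2,\dots$ is a dense sequence in it. The measure $\sum_i2^{-i}R_i$ dominates $\mathscr M$. After rounding, estimates of $\phi^*$ may be assumed to take their values in this sequence.

The first lemma makes the value of an estimate nearly independent of the sample, once an auxiliary random element is fixed. It uses correlated sampling (Kleinberg and Tardos [2002], Angel and Spinka [2019]). The idea of combining such a coupling with estimates of two different accuracies is that of Afzali et al. [2026].

LEMMA 4. *If $\phi^*$ is estimable, then for every $\varepsilon>0$ there are $n$, a random partition $\tau$ of $\mathscr X^n$, and measurable maps $i_P:\Omega\to\mathbb N$ such that, for all $P\in\mathscr M$,*
$$\lambda\big[\|R_{i_P}-P\|>\varepsilon\big]\le\varepsilon,\qquad\int P^n[\tau(\cdot,r)\ne i_P(r)]\,\lambda(dr)\le\varepsilon.\tag{1}$$

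PROOF. Choose $m$ with $\sup_PP^m[\|T_m-P\|>\varepsilon]\le\varepsilon$. Let $q_P$ be the law, under $P^m$, of the index of $T_m$ in the dense sequence. Then $\|q_P-q_Q\|\le m\|P-Q\|$. The metric is bounded, so we can next choose $n$ with $\sup_PP^n\|T_n-P\|\le\varepsilon/m$.

Let $r=(r_i)$ be a sequence of independent standard exponential variables, with law $\lambda$. For a probability $q$ on $\mathbb N$, let $\iota(q,r)$ be the index that minimizes $r_i/q(i)$, or $1$ if there is no unique minimizer. If $q(i)q'(i)>0$, conditioning on $r_i$ shows that $i$ is the unique minimizer for both $q$ and $q'$ with probability
$$\Big(\sum_l\max\Big\{\frac{q(l)}{q(i)},\frac{q'(l)}{q'(i)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{q(i),q'(i)\}}{\sum_l\max\{q(l),q'(l)\}} .$$
Taking $q'=q$ shows that $\iota(q,\cdot)$ has law $q$. In general, put $\Delta=\|q-q'\|/2$ and sum over $i$. The two indices agree with probability at least $(1-\Delta)/(1+\Delta)\ge1-\|q-q'\|$.

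Set $i_P(r)=\iota(q_P,r)$ and $\tau(x,r)=\iota(q_{T_n(x)},r)$. The map $\tau$ is jointly measurable because $T_n$ is countably valued. The first inequality in (1) follows from the choice of $m$. The left side of the second is at most $m\,P^n\|T_n-P\|\le\varepsilon$. Q.E.D.

LEMMA 5. *If $\phi^*$ is estimable, then $\phi^*$ is uniformly continuous for $V$ and $\mathscr M$ is sparsifiable.*

PROOF. Take $\tau$ from Lemma 4 with $\varepsilon\le1/8$, and suppose that $\|P-Q\|>2\varepsilon$. By (1), $i_P(r)\ne i_Q(r)$ outside a set of $\lambda$-measure at most $2\varepsilon$. For such $r$ the cell with index $i_P(r)$ gives
$$\sup_i|P^n(A_i^r)-Q^n(A_i^r)|\ge1-P^n[\tau(\cdot,r)\ne i_P(r)]-Q^n[\tau(\cdot,r)\ne i_Q(r)].$$
Integration yields $D_\tau(P,Q)\ge1-4\varepsilon\ge1/2$. This proves uniform continuity.

For the second assertion put
$$C_i^r=\{P\in\mathscr M:\ \|P-R_i\|\le\varepsilon,\ P^n(A_i^r)\ge3/4\}.$$
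These sets have diameter at most $2\varepsilon$. If $P\in C_i^r$ and $Q\in C_j^r$ with $i\ne j$, then $P^n(A_i^r)-Q^n(A_i^r)\ge1/2$, whence $\|P-Q\|\ge1/n$.

By (1) and Markov's inequality, each $P$ belongs to $C^r_{i_P(r)}$ with $\lambda$-probability at least $1-5\varepsilon$. So for every finitely supported $\pi$ there is an $r$ with $\pi(\bigcup_iC_i^r)\ge1-5\varepsilon$. Only finitely many of the $C_i^r$ meet the support of $\pi$, and the separation $1/n$ does not depend on $\pi$. Q.E.D.

LEMMA 6. *If $\phi^*$ is uniformly continuous for $V$, then it is estimable by minimum distance estimates.*

PROOF. Fix $\varepsilon>0$. Choose a random partition $\tau$ of some $\mathscr X^n$ and $\delta>0$ such that $D_\tau(P,Q)<\delta$ implies $\|P-Q\|\le\varepsilon$. Split $kn$ observations into $k$ blocks, let $\mu_k$ be the empirical measure of the blocks, and put
$$\widehat D(Q)=\int\sup_i|\mu_k(A_i^r)-Q^n(A_i^r)|\,\lambda(dr).$$
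For fixed $r$ the variances of the $\mu_k(A_i^r)$ under $P$ add up to at most $1/k$. Bounding the supremum by the $\ell_2$ norm gives $E_P\widehat D(P)\le k^{-1/2}$.

Let $\widehat P$ be the first $R_l$ with $\widehat D(R_l)<\inf_j\widehat D(R_j)+1/k$. This is a measurable choice. Since $\widehat D$ is $L_1$-continuous, the infimum is at most $\widehat D(P)$. Thus
$$D_\tau(\widehat P,P)\le\widehat D(\widehat P)+\widehat D(P)\le2\widehat D(P)+1/k .$$
It follows that $\sup_PP^{kn}[\|\widehat P-P\|>\varepsilon]\le3/(\delta\sqrt k)$, which is at most $\varepsilon$ for large $k$. Q.E.D.

THEOREM 2. *For an $L_1$-separable family $\mathscr M$ the following are equivalent.*

(A) *$\phi^*$ is uniformly continuous for $V$.*

(B) (a) *Any two subsets of $\mathscr M$ at positive $L_1$-distance are remote for $U$, and* (b) *$(\mathscr M,\|\cdot\|)$ is sparsifiable.*

(C) *There is a uniformly consistent estimate of $P$ in $L_1$ with values in $\mathscr M$.*

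*When these conditions hold, the estimate can be taken to be a minimum distance estimate as in Lemma 6.*

PROOF. Lemma 6 gives (A) ⇒ (C) and the last assertion. Lemma 5 shows that (C) implies (A) and (B)(b). Condition (B)(a) says that $\phi^*$ is proximally continuous. Theorem 1 therefore gives (C) ⇒ (B)(a) and (B) ⇒ (C). Q.E.D.

REMARK. When $\mathscr M$ is totally bounded, (B)(b) is automatic and (B)(a) is the uniform continuity condition of Yatracos. His conclusion that minimum distance suffices for uniformly dominated families now holds for every separable family.

Condition (B)(a) is equivalent to the estimability of every bounded real $L_1$-Lipschitz functional. One direction follows from Theorem 1, and the other by estimating the distance to a set. The condition cannot be omitted. The densities $1+\operatorname{sgn}\sin(2^k\pi x)$ on $[0,1]$, $k\ge1$, are at mutual distance $1$, so they satisfy (b). For each $n$ their $n$-fold products converge setwise to Lebesgue measure, so the even and odd indices give sets that are not remote. We have not determined whether (a) implies (b).

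## 4. An example

The minimum distance method is usually justified by an inequality of the form
$$\|P-Q\|\le\varepsilon+K\sup_{C\in\mathscr C}|P^n(C)-Q^n(C)|,\qquad P,Q\in\mathscr M,\tag{2}$$
where $\mathscr C$ is a finite class or a VC class. We construct an estimable family for which (2) fails for every $\varepsilon<2$, every $K$ and $n$, and every VC class.

The closest result known to us is that of Bourneuf, Kiladjian and Thomassé [2026], who found Ramsey-theoretic obstructions to extending half-spaces with a margin to classes of bounded VC dimension. Here the obstruction must be placed inside an estimable family and must survive the passage to blocks. The reduction to order types that we use is a familiar device; see, for example, Alon, Livni, Malliaris and Moran [2019].

Three standard facts are needed.

- If the $k$-subsets of an infinite set are finitely coloured, there is an infinite subset whose $k$-subsets all have one colour (Ramsey [1930]).
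- A class of VC dimension at most $l$ on $N$ points has at most $(N+1)^l$ members (Sauer [1972]).
- The dual of a class of VC dimension at most $v$ has dimension less than $2^{v+1}$ (Assouad [1983]).

Order $\mathbb Z^p$ lexicographically and write $\Lambda(a)=\{-a,\dots,a\}^p$. "Increasing" will mean strictly increasing. For a triple $c=(p,J,s)$ of positive integers put
$$a_j=s(p2^J)^{J-j}\quad(1\le j\le J),\qquad a_{J+1}=0,\qquad b_j=\sum_{i<j}a_i,\qquad b=b_{J+1}.$$
Let $\mathscr X$ be the countable set of all $(c,j,x)$, where $1\le j\le J+1$ and $x:\Lambda(b_j)\to\mathbb N$ is increasing. All its subsets are measurable.

Each increasing $\theta:\Lambda(b)\to\mathbb N$ defines a measure $P_{c,\theta}$ as follows. Draw a *level* $j$, with probability $2^{-j}$ for $j\le J$ and $2^{-J}$ for $j=J+1$. Draw an *offset* $t$ uniformly from $\Lambda(a_j)$. Observe $(c,j,x)$, where $x(y)=\theta(t+y)$ for $y\in\Lambda(b_j)$. The offset itself is not reported. Let $\mathscr M_0$ be the countable family of all the $P_{c,\theta}$.

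LEMMA 7. *Let $\widehat P_n$ select any member of $\mathscr M_0$ that gives positive mass to all $n$ observations. Then $P^n\|\widehat P_n-P\|\le16/(n+1)$ for every $P\in\mathscr M_0$.*

PROOF. Suppose that $P_{c,\theta}$ and $P_{c,\theta'}$ both charge $(c,j,x)$. If $j=J+1$, then $\theta=\theta'$. Otherwise write $x=\theta(t+\cdot)$ with $t\in\Lambda(a_j)$.

For $i<j$ let $K_i$ be the law of the restriction of $x(u+\cdot)$ to $\Lambda(b_i)$, with $u$ uniform on $\Lambda(a_i)$. This is well defined because $a_i+b_i\le b_j$, and it depends on $x$ but not otherwise on $\theta$. It is obtained from the level $i$ law of $\theta$ by translating the offset by $t$. The uniform laws on $\Lambda(a_i)$ and $t+\Lambda(a_i)$ are at $L_1$-distance at most
$$\frac{2pa_j}{2a_i+1}\le2^{-J}.$$
So the level $i$ law of $\theta$ is within $2^{-J}$ of $K_i$, and the same holds for $\theta'$. The levels from $j$ onwards have total mass $2^{1-j}$. Therefore
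$$\|P_{c,\theta}-P_{c,\theta'}\|\le2^{1-J}+2^{2-j}\le2^{3-j}.$$

For $j\le J$, the highest level in the sample equals $j$ with probability at most $(1-2^{-j})^n$. The risk is thus at most
$$8\sum_{j\ge1}2^{-j}(1-2^{-j})^n\le16\int_0^1(1-u)^n\,du=\frac{16}{n+1}.\qquad\text{Q.E.D.}$$

Call a finite list of sets *irredundant* if each of them has a point that belongs to none of the others. For a finite nonempty $Z\subset\mathbb Z^p$, let $m(Z)\in\mathbb Z^p$ be its coordinatewise maximum.

LEMMA 8. *Suppose that a family of nonempty subsets of $\Lambda(B)$ contains no irredundant list of length $l+1$. Then $m$ takes at most $(p(2B+1)+1)^l$ values on the family.*

PROOF. The set $\Gamma(Z)=\{(i,u):1\le i\le p,\ -B\le u\le m_i(Z)\}$ determines $m(Z)$ and lies in a fixed set of $p(2B+1)$ pairs. Suppose that the sets $\Gamma(Z)$ shatter $l+1$ pairs $(i_k,u_k)$. Choose $Z_k$ so that $\Gamma(Z_k)$ contains the $k$th pair and none of the others. Some point of $Z_k$ has $i_k$th coordinate at least $u_k$, and this point lies in no other $Z_{k'}$. The list is then irredundant, contrary to assumption. Sauer's bound now applies. Q.E.D.

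LEMMA 9. *For every $n$, every $\delta>0$ and every VC class $\mathscr C$ of subsets of $\mathscr X^n$, there are mutually singular $P,Q\in\mathscr M_0$ with $\sup_{C\in\mathscr C}|P^n(C)-Q^n(C)|\le\delta$.*

PROOF. Suppose not. Let $v\ge1$ bound the dimension of $\mathscr C$, and put $v^*=2^{v+1}$. Fix $p=v+v^*+1$, and fix $J$ with $n2^{-J}\le\delta/2$. Let $c=(p,J,s)$. We shall reach a contradiction for large $s$.

*Step 1. Reduction to order types.* Consider the increasing maps $w:\Lambda(b)\times\{0,4\}\to\mathbb N$, with the lexicographic order on the domain. The maps $w(\cdot,0)$ and $w(\cdot,4)$ have disjoint ranges, so they define mutually singular measures. Choose $C_w\in\mathscr C$ on which the $n$-fold products of these measures differ by more than $\delta$.

A *shape* $\sigma$ consists of levels $j_1,\dots,j_n\le J$ and vectors $u_1=0,\ u_2,\dots,u_n\in\Lambda(2a_1)$. Put $W_\sigma=\bigcup_i(u_i+\Lambda(b_{j_i}))$. An increasing $x:W_\sigma\to\mathbb N$ determines the point of $\mathscr X^n$ whose $i$th entry is $(c,j_i,x(u_i+\cdot)|_{\Lambda(b_{j_i})})$. Let $\chi_\sigma(x,w)$ be $1$ if this point lies in $C_w$, and $0$ otherwise.

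The *order type* of $(x,w)$ records all relations $<,=,>$ between values of $x$ and values of $w$. There are finitely many shapes and order types. Given these, $(x,w)$ is determined by the union of the two ranges. Repeated use of Ramsey's theorem therefore gives an infinite $H\subset\mathbb N$ such that, for maps into $H$, the value $\chi_\sigma(x,w)$ depends only on $\sigma$ and the order type.

Use the order type to define $\chi_\sigma(x,w)$ for increasing maps into the lexicographically ordered set $\mathbb Z^p\times\mathbb Z$. Finitely many such maps can be copied into $H$ with all order relations preserved. Hence the extended $\chi_\sigma$ shatters at most $v$ maps $x$ as $w$ varies, and at most $v^*$ maps $w$ as $x$ varies.

*Step 2. A shape with many offsets.* Fix one $w$ with values in $H$. Generate samples of size $n$ from its two measures, using the same levels and offsets $(j_i,t_i)_{i\le n}$ for both. With probability greater than $\delta/2$, all levels are at most $J$ and exactly one of the two samples lies in $C_w$.

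Each list $(j_i,t_i)_{i\le n}$ in this event has probability at most $s^{-pn}$. The event therefore contains at least $\delta s^{pn}/2$ lists. A list is determined by $t=t_1$ and the shape with $u_i=t_i-t_1$, and there are at most $J^n(4a_1+1)^{p(n-1)}$ shapes. Since $a_1$ is a constant multiple of $s$, for some shape the set $G$ of corresponding values of $t$ satisfies
$$|G|\ge\kappa s^p,\tag{3}$$
where $\kappa>0$ does not depend on $s$. Fix this shape and omit it from the notation. For $t\in G$ we have $W+t\subset\Lambda(b)$, and consequently $W\subset\Lambda(2b)$.

*Step 3. Sensitive sites.* For $g,h\in\mathbb Z^p$, $\xi\in\mathbb Z^W$ and $\eta\in\mathbb Z^{\Lambda(b)}$, define the increasing maps
$$x_{g,\xi}(y)=(y+g,\ \xi(y)),\qquad w_{h,\eta}(z,e)=(z+h,\ e+\eta(z)).$$
For $t\in G$ put $F_t(\xi)=\chi(x_{t,\xi},w_{0,0})$. Comparing order types gives
$$\chi(x_{g,\xi},w_{h,\eta})=F_t\big(\xi-\eta(\cdot+t)\big)\qquad\text{whenever }g-h=t.\tag{4}$$
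The value $F_t(\xi)$ depends only on the position of each $\xi(y)$ relative to $0$ and $4$. By the choice of $G$, it differs at the constant functions $\xi=0$ and $\xi=4$.

We claim that there is $\xi_t\in\{-2,0,2,4,6\}^W$ with the following properties. The set $Z_t=\{y:\xi_t(y)\in\{0,4\}\}$ is nonempty. For each $y\in Z_t$ there is a sign $\epsilon_t(y)=\pm1$ whose addition to the coordinate $\xi_t(y)$ changes the value of $F_t$.

Suppose first that $F_t$ is not constant on $\{-2,2,6\}^W$. It then differs at two points of this grid that are adjacent in a single coordinate, and their midpoint serves as $\xi_t$. Suppose instead that $F_t$ is constant on this grid. Among the points of $\{-2,0,2,4,6\}^W$ where it takes the other value, choose $\xi_t$ with $|Z_t|$ least. Then $Z_t$ is nonempty. Adding $1$ at a site of $Z_t$ removes that site from $Z_t$, and so changes the value by minimality. This proves the claim.

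Changes by $\pm1$ outside $Z_t$ do not affect the order type. For $\zeta\in\{-1,0,1\}^W$ we therefore have:

(∗) If $\zeta$ vanishes on $Z_t$, then $F_t(\xi_t+\zeta)=F_t(\xi_t)$. If $\zeta$ vanishes on $Z_t$ except at one site $y$, where it equals $\epsilon_t(y)$, then $F_t(\xi_t+\zeta)\ne F_t(\xi_t)$.

*Step 4. Counting the offsets.* Let $t_1,\dots,t_l\in G$. Suppose first that the sets $Z_{t_i}+t_i$ are irredundant, and let $z_i$ belong to the $i$th alone. For $I\subset\{1,\dots,l\}$ put $\eta_I(z_i)=-\epsilon_{t_i}(z_i-t_i)$ for $i\in I$, and $\eta_I=0$ elsewhere. By (4) and (∗),
$$\chi(x_{t_i,\xi_{t_i}},w_{0,\eta_I})\ne F_{t_i}(\xi_{t_i})\quad\text{if and only if}\quad i\in I .$$
Thus $l$ maps $x$ are shattered, and $l\le v$.

Suppose next that the sets $Z_{t_i}$ are irredundant, and let $y_i$ belong to the $i$th alone. Put $\zeta_I(y_i)=\epsilon_{t_i}(y_i)$ for $i\in I$, and $\zeta_I=0$ elsewhere. Choose $\eta_i$ with $\eta_i(y+t_i)=-\xi_{t_i}(y)$ for $y\in W$. By (4),
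$$\chi(x_{0,\zeta_I},w_{-t_i,\eta_i})=F_{t_i}(\xi_{t_i}+\zeta_I),$$
which by (∗) differs from $F_{t_i}(\xi_{t_i})$ exactly when $i\in I$. Thus $l$ maps $w$ are shattered, and $l\le v^*$.

Apply Lemma 8 with $B=2b$ to the two families $\{Z_t+t:t\in G\}$ and $\{Z_t:t\in G\}$. Since $t=m(Z_t+t)-m(Z_t)$, we obtain
$$|G|\le\big(p(4b+1)+1\big)^{v+v^*}.$$
Here $b$ is a constant multiple of $s$, and $v+v^*=p-1$. For large $s$ this contradicts (3). Q.E.D.

Lemmas 7 and 9 together give the following.

THEOREM 3. *There is a countable family $\mathscr M_0$ of finitely supported probabilities on a countable set with both of these properties.*

(1) *Some estimate with values in $\mathscr M_0$ has $L_1$ risk at most $16/(n+1)$, uniformly over $\mathscr M_0$.*

(2) *For every $n$ and every VC class $\mathscr C\subset\mathscr A^n$,*
$$\inf\Big\{\sup_{C\in\mathscr C}|P^n(C)-Q^n(C)|:\ P,Q\in\mathscr M_0,\ \|P-Q\|=2\Big\}=0 .$$

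REMARK. Finite unions of VC classes are VC classes. So $\phi^*$ is not uniformly continuous on $\mathscr M_0$ for the uniform structure generated by all VC classes on all the spaces $\mathscr X^n$. The cells of a countable partition form a class of dimension at most one. In particular, Theorem 2 becomes false if $V$ is defined with nonrandom partitions.
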